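# Quadratic Total Variation Transport to Poisson Depots: Screening Length and Fractal Unserved Demand in Dimensions Two and Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport with total variation penalties may leave demand unserved and capacity idle. We determine where this happens when the supply is random. Demand is uniform on a flat torus of side $L$ and dimension $d\in\{2,3\}$, and depots of unit capacity form a Poisson process of the same mean density. The cost is quadratic, and creating mass on one side is no cheaper than discarding it on the other. Let $a$ be the sum of the two discarding penalties and put $\xi=a^{2/(4-d)}$. For $(\log L)^{10}\le\xi\le L$, we prove two laws up to powers of $\log L$. The influence of distant depots decays exponentially on the length scale $\xi$, and on no shorter scale. A ball of radius $r\in[1,\xi]$ contains unserved demand with probability $(r/\xi)^{d/2}$. When $\xi/L$ has a positive finite limit, the rescaled solution converges to that of a double obstacle problem driven by white noise. The unserved set then converges to a compact set which, when nonempty, has Hausdorff dimension exactly $d/2$.

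## 1 Introduction

Unbalanced optimal transport allows a planner to give up part of the demand or supply at a price. When this price is proportional to the mass given up, the penalty is a total variation (TV) norm [21], and the problem is the Lagrangian form of partial transport [7, 11]. If demand is diffuse and supply sits at finitely many depots, the solution divides space into service areas and a residual set that receives no service [6].

Chung, Han, Li and Li [10] developed TV transport as a model of spatial resource allocation, reading the penalties as newsvendor losses. They proved duality, reduced the semi-discrete problem to finitely many weights, and exhibited a residual set numerically. A planner, however, will usually match supply to demand on average. The remaining mismatch then comes from fluctuations, and duality alone does not say how much demand is lost, where it is lost, or how far away a depot can still affect a customer.

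We answer these questions for uniform demand, Poisson depots and quadratic cost. A heuristic suggests the relevant scale. A ball of radius $r$ has an imbalance of order $r^{d/2}$, and driving it out of the ball takes a price difference of order $r^{2-d/2}$. Price differences cannot exceed the combined penalty $a$. For $d<4$, rebalancing should therefore stop at the length $\xi=a^{2/(4-d)}$.

**Our Contributions.** We work on a flat torus of side $L$ and assume that creating mass is never cheaper than discarding it on the other side.

- **A deterministic regularity estimate.** In every dimension $d\ge2$, if total supply is close to total demand, the longest trip is controlled by the solution of a linear Poisson equation, uniformly in $a$.
- **The geometry of unserved demand at all scales.** For Poisson depots, $d\in\{2,3\}$ and $(\log L)^{10}\le\xi\le L$, the expected unserved fraction is $\xi^{-d/2}$. A ball of radius $r\in[1,\xi]$ meets the unserved set with probability $(r/\xi)^{d/2}$. Both statements hold up to powers of $\log L$, and both hold for idle capacity too.
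- **The screening length.** In the same regime, and with the same logarithmic precision, resampling the depots beyond distance $D$ has an effect that decays exponentially in $D/\xi$. For $D$ below $\xi$, the effect on the local price is comparable to $a$.
- **A fractal scaling limit.** For $d\in\{2,3\}$ and $\xi$ asymptotically proportional to $L$, the unserved set converges in law to a contact set of a white-noise obstacle problem. This set has dimension $d/2$ whenever it is nonempty.

**Related Work.** Balanced random matching goes back to Ajtai, Komlós and Tusnády [1]. Caracciolo et al. [9] proposed linearizing the Monge–Ampère equation, and Ambrosio, Stra and Trevisan [2] justified this for the planar cost; see [3] for recent progress on other costs. Goldman, Huesmann and Otto [14] obtained quantitative linearization of the map, and Goldman and Huesmann [13] derived Gaussian fluctuations in dimensions two and three. These are the closest precedents for our analysis. In our problem the transported marginals are themselves unknown, and the limit is nonlinear.

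Simulations indicate that balanced planar matching has long-range excitations [8]. Locality for matchings with independent weights on graphs is studied in [16, 17]. Our concern is the rate at which locality is lost as the penalty grows. The heuristic above is of Imry–Ma type [15], and the exponent $2-d/2$ also appears for the critical divisible sandpile [18].

Elliptic equations with white noise and reflecting walls were studied in [20, 23]. On the line with one wall, the contact set is that of the convex minorant of integrated Brownian motion with a parabolic drift. Sinai [22] showed that it has dimension $1/2$; see also [5]. In the fractional version, settled by Molchan [19], Hölder regularity gives the lower bound on the dimension and a Gaussian shift enters the upper bound. We follow the same division of the argument. We are not aware of an earlier determination of this dimension for $d=2,3$, or of the screening length for TV transport.

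## 2 A total variation transport problem with random supply

### 2.1 Background on TV transport and obstacle problems

**TV transport.** Given finite measures $\mu_k$ on spaces $X_k$, a cost $c$, and penalties $a_k,b_k\ge0$, the problem of [10] with a linear transport cost is

$$
\inf_{\gamma\ge0}\ \int c\,d\gamma+\sum_{k=1}^2\Big(a_k\,|(\mu_k-\gamma_k)^+|+b_k\,|(\gamma_k-\mu_k)^+|\Big). \tag{1}
$$

Here $\gamma_k$ are the marginals of $\gamma$, and $|\cdot|$ is total mass. We need only the elementary half of duality. If $-b_k\le\varphi_k\le a_k$ and $\varphi_1(x)+\varphi_2(y)\le c(x,y)$, then $\sum_k\int\varphi_k\,d\mu_k$ is a lower bound for (1).

**Obstacle problems.** Write $\mathbb T_L=\mathbb R^d/L\mathbb Z^d$.

**Definition 2.1.** *Let $W$ be a distribution on $\mathbb T_1$ and let $\alpha>0$. A solution of the double obstacle problem is a continuous function $u:\mathbb T_1\to[0,\alpha]$, together with finite nonnegative measures $\eta_1,\eta_2$, such that*

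$$
-\Delta u=W+\eta_1-\eta_2,\qquad \operatorname{supp}\eta_1\subset\Sigma_1:=\{u=0\},\qquad \operatorname{supp}\eta_2\subset\Sigma_2:=\{u=\alpha\}. \tag{2}
$$

### 2.2 The problem studied here

Let $L\ge1$ and let $\mu_1$ be Lebesgue measure on $X_1=\mathbb T_L$. Let $X_2=\{y_1,\dots,y_M\}\subset\mathbb T_L$ and $\mu_2=\nu:=\sum_i\delta_{y_i}$. With $|x-y|$ denoting the distance on the torus, we assume throughout that

$$
c(x,y)=\tfrac12|x-y|^2,\qquad b_1\ge a_2,\qquad b_2\ge a_1,\qquad a:=a_1+a_2>0. \tag{3}
$$

This includes the symmetric TV penalty. For prices $p\in[0,\infty)^M$, define

$$
v_p(x)=\max\Big\{0,\ \max_i\big(a-p_i-c(x,y_i)\big)\Big\},\qquad J_\nu(p)=\int v_p\,dx+\sum_ip_i .
$$

By Lemma A.1, $J_\nu$ has a coordinatewise least minimizer $p$. We call $v=v_p$ the *surplus*. The service area of depot $i$ is

$$
C_i=\{x: v(x)=a-p_i-c(x,y_i)>0\}.
$$

Sending each $C_i$ to $y_i$ is optimal for (1), and this is the plan we study.

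**Definition 2.2.** *The residual set is $S_1=\{v=0\}$, and the set of zero-price depots is $S_2=\{v=a\}$. The unserved demand and the idle capacity are*

$$
\rho_1=\mathbf 1_{S_1}\,dx,\qquad \rho_2=\sum_i(1-|C_i|)\,\delta_{y_i}.
$$

*The length of the longest trip is $K=\|\nabla v\|_\infty$.*

Open balls are denoted by $B_r(x)$, with $B_r=B_r(0)$. The modulus of continuity of $f$ is $\omega_f(r)=\sup_{|x-y|\le r}|f(x)-f(y)|$. Functions and measures on the torus are identified with their periodic lifts. We fix a smooth radial probability density $\theta$ that is positive exactly on $B_1$, and put $\theta_s=s^{-d}\theta(\cdot/s)$.

## 3 Main theoretical results

Section 3.1 treats arbitrary depots. In Sections 3.2–3.4, $\nu$ is a Poisson process of intensity one, $d\in\{2,3\}$, and $L$ is sufficiently large. There we use

$$
H=2-\frac d2,\qquad \xi=a^{1/H},\qquad \lambda=\log L .
$$

Constants $C$ depend only on $d$ unless stated otherwise. We write $X\lesssim Y$ for $X\le\lambda^CY$, and $X\approx Y$ when $X\lesssim Y\lesssim X$. All proofs are in Appendix A.

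### 3.1 Regularity of the optimal surplus

Let $m=ML^{-d}-1$ be the relative excess supply. Let $\Phi$ be the mean-zero solution of

$$
-\Delta\Phi=\theta*\nu-1-m .
$$

**Theorem 3.1 (Control by the linear potential).** *Let $d\ge2$, assume (3), and put $s=\max\{1,K\}$. For every finite configuration of depots and every $r>0$,*

$$
\omega_v(r)\le2\,\omega_\Phi(r)+Cs^2\log(2+r/s). \tag{4}
$$

*If moreover $|m|\le1/C$, then*

$$
K\le C\big(1+\|\nabla\Phi\|_\infty\big). \tag{5}
$$

The constants do not depend on $a$. For Poisson depots in dimension two or three, (5) and Lemma A.3 give $K\le C\log L$ with high probability. The penalty would justify trips of length $\sqrt{2a}$, but the optimal plan moves imbalance over long distances by shifting many service areas slightly.

### 3.2 Unserved demand at all scales

**Theorem 3.2 (Density and hitting probabilities).** *Let $d\in\{2,3\}$, let $\nu$ be Poisson of intensity one, and assume (3) and $\lambda^{10}\le\xi\le L$. For $k=1,2$,*

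$$
L^{-d}\,\mathbb E\,\rho_k(\mathbb T_L)\approx\xi^{-d/2}, \tag{6}
$$

*and for every $1\le r\le\xi$,*

$$
\mathbb P\big(\rho_k(B_r)>0\big)\approx\mathbb P\big(S_k\cap B_r\ne\emptyset\big)\approx(r/\xi)^{d/2}. \tag{7}
$$

Divide a region of side $\xi$ into boxes of side $r$. By (7), the expected number containing unserved demand is about $(\xi/r)^{d/2}$, the square root of the total. This law holds down to the spacing between depots.

### 3.3 The screening length

For $1\le D\le L/2$, let $\nu'$ agree with $\nu$ in $B_D$ and be resampled independently outside $B_D$. Let $v'$ be its surplus. A customer at $x$ is sent to $x+\nabla v(x)$, with zero displacement if unserved, so gradients measure the change in the allocation.

**Theorem 3.3 (Screening at scale $\xi$).** *Under the assumptions of Theorem 3.2, the following hold.*

*(i) With probability at least $1-L^{-10}$,*

$$
\sup_{B_{D/2}}|v-v'|+\int_{B_{D/2}}|\nabla v-\nabla v'|\le L^C\exp\Big(-\frac{D}{\lambda^C\xi}\Big).
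$$

*(ii) If $D\le\xi/\lambda^C$, then $\mathbb E|v(0)-v'(0)|\ge a/\lambda^C$.*

Up to logarithms, the screening length is therefore $a$ in the plane and $a^2$ in space.

**Remark 3.1.** The restriction $d<4$ is essential. For $d\ge4$, the concentration argument of Lemma A.3 gives $\|\Phi\|_\infty+\|\nabla\Phi\|_\infty\le C\lambda$ with high probability. Theorem 3.1 then bounds the oscillation of $v$ by $C\lambda^3$. For larger $a$, unserved demand and idle capacity cannot coexist.

### 3.4 The scaling limit

Put $v^L(x)=L^{-H}v(Lx)$ and $S_k^L=S_k/L$. Let $\rho_k^L$ be the image of $L^{-d/2}\rho_k$ under $x\mapsto x/L$.

**Theorem 3.4 (Limit law and dimension).** *Let $d\in\{2,3\}$, let $\nu$ be Poisson of intensity one, and assume (3). Suppose that $L\to\infty$ and $a/L^H\to\alpha\in(0,\infty)$. Let $W$ be white noise on $\mathbb T_1$.*

*(i) Problem (2) almost surely has a unique solution, and*

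$$
(v^L,\rho_1^L,\rho_2^L,S_1^L,S_2^L)\longrightarrow(u,\eta_1,\eta_2,\Sigma_1,\Sigma_2)
$$

*in law. The topologies are uniform for functions, weak for measures, and Hausdorff for sets, with the empty set isolated.*

*(ii) Almost surely $\Sigma_k=\operatorname{supp}\eta_k$, and each nonempty $\Sigma_k$ has Hausdorff and box dimension $d/2$. Each $\Sigma_k$ is nonempty with probability at least $1/2$, and almost surely at least one of them is nonempty.*

## 4 Illustrative applications

We translate the results to a periodic city of unit area and unit demand. Depots are Poisson with intensity $n$ and have capacity $1/n$. The combined penalty is $\bar a$. This is our model with $d=2$, $L=\sqrt n$ and $a=n\bar a$. All orders of magnitude below are up to powers of $\log n$.

### 4.1 Supply area division

For $n^{-1}(\log n)^{10}\le\bar a\le n^{-1/2}$, the expected unserved fraction is $1/(n\bar a)$ and the screening length is $\bar a\sqrt n$. Take $\bar a=n^{-3/4}$. Trips have length at most $n^{-1/2}$, and a trip costs as much as the penalty at distance $n^{-3/8}$. Yet the local price depends on depots as far away as $n^{-1/4}$. Information from within the break-even distance is not enough to determine it.

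### 4.2 Locating shortages

Take $\bar a=n^{-1/2}$ and divide the city into $q^2$ equal square districts, with $q\le\sqrt n/2$. The expected number of districts with unserved demand is $q$. At $q=n^{1/4}$, the same expected shortfall, scattered independently in pieces of volume $1/n$, would reach about $q^2$ districts. Optimal allocation thus concentrates shortages, although the model has no preferred location.

## 5 Conclusion and future work

For quadratic TV transport from uniform demand to Poisson depots on a torus of dimension two or three, the length $a^{2/(4-d)}$ governs both the range of influence and the pattern of unserved demand. Below this length the pattern has dimension $d/2$. Theorems 3.2 and 3.3 lose powers of $\log L$, so they do not cover a fixed penalty in infinite volume. Removing these factors, treating other costs, and allowing both marginals to be random are left open.

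## A Proofs of assertions in Section 3

### A.1 Auxiliary lemmas

Let $G$ be the mean-zero Green function of $\mathbb T_L$, so that $-\Delta G=\delta_0-L^{-d}$. The functions $G_s=G*\theta_s$ satisfy the standard bounds

$$
|\nabla^jG_s(x)|\le C(s+|x|)^{2-d-j},\qquad j=1,2,3,\quad 1\le s\le dL. \tag{8}
$$

Fix a smooth $\chi$ with $\mathbf 1_{B_1}\le\chi\le\mathbf 1_{B_2}$, and put $\chi_{x,r}=\chi((\cdot-x)/r)$.

We use the maximum principle in the following form. A continuous function on a torus that is subharmonic outside a nonempty closed set attains its maximum on that set. If it is subharmonic everywhere, it is constant.

We verify optimality directly, because the conditions in [10, Theorem 3.4] do not allow demand at finite distance to remain unserved.

**Lemma A.1.** *The function $J_\nu$ has a least minimizer, and the associated plan is optimal for (1). With $T(x)=x+\nabla v(x)$, the function $v+\frac12|x|^2$ is convex on $\mathbb R^d$ and*

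$$
0\le v\le a,\qquad K^2\le2a,\qquad T_\#dx=\nu+\rho_1-\rho_2,\qquad \operatorname{supp}\rho_k\subset S_k .
$$

*Moreover $|C_i|\le1$, with equality if $p_i>0$. Removing depots does not increase $v$.*

*Proof.* The function $J_\nu$ is convex and coercive on $[0,\infty)^M$. Two distinct functions in the maximum defining $v_p$ agree only on a null set, so $\partial_iJ_\nu=1-|C_i|$. At a minimizer, therefore, $|C_i|\le1$, with equality if $p_i>0$. In particular $p_i<a$. If $|C_i|<1$, then $p_i=0$ and $v(y_i)=a$.

The lift of $v+\frac12|x|^2$ is a maximum of convex functions. Almost everywhere, $T=y_i$ on $C_i$ and $T(x)=x$ on $S_1$. On $C_i$ we also have $c(x,y_i)<a$. This gives the displayed properties.

Put $\varphi_1=a_1-v$ and $\varphi_2(y_i)=a_2-p_i$. By (3), this pair is admissible for the dual problem. Its value is

$$
\sum_i\int_{C_i}c(x,y_i)\,dx+a_1|S_1|+a_2\sum_i(1-|C_i|),
$$

which is the cost of the plan. The plan is thus optimal.

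Finally, let $\nu'\le\nu$ be a subconfiguration, and let $p,p'$ minimize $J_\nu,J_{\nu'}$. Set $p_i'=\infty$ at the missing depots. Since $v_{p\wedge p'}=v_p\vee v_{p'}$ and $v_{p\vee p'}\le v_p\wedge v_{p'}$,

$$
J_\nu(p\wedge p')+J_{\nu'}(p\vee p')\le J_\nu(p)+J_{\nu'}(p').
$$

Hence $p\wedge p'$ minimizes $J_\nu$. For $\nu'=\nu$, this shows that the compact set of minimizers has a least element. For general $\nu'$, it shows that this least element is at most $p'$, so $v\ge v'$. ∎

**Lemma A.2.** *There is a matrix-valued measure $Q$ such that*

$$
-\Delta v+\operatorname{div}\operatorname{div}Q=\nu-1+\rho_1-\rho_2,\qquad |Q|(B_r(x))\le CK^2(r+K)^d. \tag{9}
$$

*Consequently, for $\max\{1,K\}\le r\le L/4$,*

$$
\Big|\int\chi_{x,r}\,d(\nu-1+\rho_1-\rho_2)\Big|\le Cr^{d-2}\big(\omega_v(2r)+K^2\big). \tag{10}
$$

*Proof.* Define

$$
Q=\int_0^1(1-t)\,(\mathrm{id}+t\nabla v)_\#(\nabla v\otimes\nabla v\,dx)\,dt .
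$$

For smooth $f$, Taylor's formula gives $\int(f\circ T-f)=\int\nabla f\cdot\nabla v+\int\nabla^2f:dQ$. Lemma A.1 now gives the equation in (9), and $|\nabla v|\le K$ gives the bound. For (10), test with $\chi_{x,r}$ and subtract the constant $v(x)$ from $v$. ∎

**Lemma A.3.** *Let $d\in\{2,3\}$ and let $\nu$ be Poisson of intensity one. For large $L$, the following translation-invariant event $\Omega$ has probability at least $1-L^{-20}$:*

$$
|m|\le L^{-1/2},\qquad \|\nabla\Phi\|_\infty\le C\lambda,\qquad \omega_\Phi(r)\le\lambda^2r^H\quad(r\ge1),
$$

$$
\Big|\int\chi_{x,r}\,d(\nu-1)\Big|\le\lambda^2r^{d/2}\quad(x\in\mathbb T_L,\ 1\le r\le L/4).
$$

*Furthermore, put $\Phi^L=L^{-H}\Phi(L\,\cdot)$. Then $(\Phi^L,L^{d/2}m)$ converges in law in $C(\mathbb T_1)\times\mathbb R$ to $(\Psi,W(1))$, where $\Psi$ is the mean-zero solution of $-\Delta\Psi=W-W(1)$. For every $\beta<H$, the $C^\beta$ norm of $\Psi$ has all moments.*

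*Proof.* Bernstein's inequality for Poisson integrals states that

$$
\mathbb P\Big(\Big|\int f\,d(\nu-1)\Big|>\sqrt{2t}\,\|f\|_2+t\|f\|_\infty\Big)\le2e^{-t}.
$$

We have $\Phi(x)=\int G_1(x-\cdot)\,d(\nu-1)$. By (8), $\|\nabla G_1\|_2\le C\sqrt\lambda$ and $\|\nabla G_1\|_\infty\le C$.

Let $f=G_1(x-\cdot)-G_1(y-\cdot)$ and $r=|x-y|$. By Parseval's identity,

$$
\|f\|_2^2\le L^{-d}\sum_{0\ne z\in(2\pi/L)\mathbb Z^d}\frac{\min\{4,r^2|z|^2\}}{|z|^4}\le Cr^{2H}\log(2+L/r).
$$

Also $\|f\|_\infty\le Cr^H$, because $G_1$ is uniformly Lipschitz, and uniformly bounded when $d=3$.

Apply Bernstein's inequality with $t=C\lambda$ to these functions, to the constant function, and to $\chi_{x,r}$. Take a union bound over parameters in a grid of mesh $L^{-d-1}$. When $|m|\le1$, all the integrals are $CL^d$-Lipschitz in their parameters, so the bounds extend off the grid. This proves the first assertion.

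The same increment bounds give tightness of $\Phi^L$ by Kolmogorov's criterion. The central limit theorem for Poisson integrals identifies the limit. The variance bound and Gaussianity give the moments of $\|\Psi\|_{C^\beta}$. ∎

**Lemma A.4.** *Let $u,u'$ solve (2) with sources $W\ge W'$, where $W(1)$ and $W'(1)$ are not both zero. Then $u\ge u'$. In particular, (2) has at most one solution when $W(1)\ne0$.*

*Proof.* The function $u'-u$ is subharmonic outside $\operatorname{supp}\eta_1'\cup\operatorname{supp}\eta_2$ and nonpositive on that set. If the set were empty, integrating the equations would give $W'(1)\ge0\ge W(1)$, which is excluded. The maximum principle gives $u'\le u$. Finally, $u$ determines $\eta_1$ and $\eta_2$, since their supports are disjoint. ∎

### A.2 Proof of Theorem 3.1

*Proof of (4).* Put $\vartheta=\theta*\theta_s$, which is supported in $B_{2s}$, and define

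$$
F=-\theta*\sum_{i,j}\partial_i\partial_jG_s*Q_{ij}.
$$

To estimate $F(x)-F(y)$ for $|x-y|\le r$, split the convolution with $Q$ at distance $2(r+s)$. Use (8) with $j=2$ inside and $j=3$ outside. Summing the bound in (9) over dyadic annuli gives

$$
\omega_F(r)\le Cs^2\log(2+r/s).
$$

By (9), the function $z=\vartheta*v-\theta_s*\Phi-F$ satisfies

$$
-\Delta z=m+\vartheta*\rho_1-\vartheta*\rho_2 .
$$

Fix a vector $e$ with $|e|\le r$. The difference $z-z(\cdot+e)$ is subharmonic outside

$$
\operatorname{supp}(\vartheta*\rho_1)\cup\big(\operatorname{supp}(\vartheta*\rho_2)-e\big).
$$

If this set is empty, the difference is constant with mean zero, and so vanishes. Otherwise its maximum is attained at a point $x$ of the set. At that point, either $\vartheta*v(x)\le4s^2$ or $\vartheta*v(x+e)\ge a-4s^2$. Since $0\le v\le a$, both cases give $\vartheta*v(x)-\vartheta*v(x+e)\le4s^2$. Hence, everywhere,

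$$
z-z(\cdot+e)\le4s^2+\omega_\Phi(r)+\omega_F(r).
$$

Adding back $\theta_s*\Phi+F$ and using $|v-\vartheta*v|\le2s^2$ proves (4). ∎

*Proof of (5).* We use compactness and a Liouville theorem, in the spirit of [4]. The Jörgens–Calabi–Pogorelov theorem [12, Section 4.3] says that a finite convex function $U$ on $\mathbb R^d$ with $|\partial U(E)|=|E|$ for every Borel set $E$ is a quadratic polynomial.

Suppose that (5) fails for every constant. Then there are instances with $|m_n|\le1/n$ and $K_n\ge n(1+\|\nabla\Phi_n\|_\infty)$. Choose points of differentiability $x_n$ with $|\nabla v_n(x_n)|\ge K_n/2$, and set

$$
w_n(x)=K_n^{-2}\big(v_n(x_n+K_nx)-v_n(x_n)\big),\qquad x\in\mathbb R^d .
$$

These functions are $1$-Lipschitz, and $w_n+\frac12|x|^2$ is convex. Along a subsequence they converge locally uniformly to a function $w$, and their gradients converge almost everywhere. By (4),

$$
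|w(x)|\le C\log(2+|x|). \tag{11}
$$

Convexity gives $w(x)\ge q\cdot x-\frac12|x|^2$ for some $|q|\ge1/2$. Since $w(0)=0$, the function $w$ is not constant.

Rescale the measures in the same way, dividing their masses by $K_n^d$. The identity $\theta*\nu_n=1+m_n-\Delta\Phi_n$, together with $(1+\|\nabla\Phi_n\|_\infty)/K_n\to0$, shows that the rescaled supplies converge vaguely to Lebesgue measure. The residual measures are bounded by Lebesgue measure and by the supply, respectively. They therefore have subsequential vague limits $\sigma_1,\sigma_2$.

These limits are supported on the sets $Z_1$ and $Z_2$ of global minimizers and maximizers of $w$. The two sets are disjoint and may be empty. With $T=\mathrm{id}+\nabla w$, dominated convergence gives

$$
T_\#dx=dx+\sigma_1-\sigma_2 .
$$

On $Z_2$ we have $T=\mathrm{id}$ almost everywhere. Thus $T_\#dx\ge dx$ there, and $\sigma_2=0$. Convexity also gives $w(Tx)\ge w(x)+\frac12|\nabla w(x)|^2$, so $Tx\in Z_1$ forces $Tx=x$. Thus $T_\#dx\le dx$ on $Z_1$, and $\sigma_1=0$.

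It follows that $T$ preserves Lebesgue measure. The Legendre transform $U$ of $w+\frac12|x|^2$ is finite and satisfies $|\partial U(E)|=|T^{-1}(E)|=|E|$. Hence $U$ is quadratic, and $w$ is a polynomial. By (11), $w$ is constant, a contradiction. ∎

### A.3 Proof of Theorem 3.2

On $\Omega$, Theorem 3.1 gives, for large $L$,

$$
K\le\lambda^2,\qquad \omega_v(r)\le\lambda^3r^H\quad(r\ge1),\qquad \operatorname{dist}(S_1,S_2)\ge\xi/\lambda^6. \tag{12}
$$

The last bound follows from the second, because $v$ changes by $a=\xi^H$ between the two sets and $H\ge1/2$.

**Step 1: an upper bound on mass.** On $\Omega$, if $\lambda^2\le r\le\xi/\lambda^7$, the ball $B_{2r}(x)$ meets at most one of $S_1,S_2$. Since $d-2+H=d/2$, estimates (10) and (12) give $\rho_k(B_r(x))\lesssim r^{d/2}$. Enlarging smaller balls and covering larger ones, we obtain on $\Omega$

$$
\rho_k(B_r(x))\lesssim r^{d/2}\max\{1,r/\xi\}^{d/2}\qquad(r\ge1). \tag{13}
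$$

We have $\rho_k(\mathbb T_L)\le L^d+M$. By Cauchy–Schwarz, $\Omega^c$ contributes at most $CL^{-10}$ to $L^{-d}\mathbb E\rho_k(\mathbb T_L)$. This proves the upper bound in (6).

**Step 2: a lower bound on mass.** Let $r_0=A\xi$, with $A\ge4$ a large constant, and suppose first that $r_0\le L/4$. Since $\omega_v+K^2\le3a$, the right side of (10) at radius $r_0$ is at most

$$
CA^{-H}r_0^{d/2}\le\tfrac14r_0^{d/2}.
$$

By the central limit theorem, $\int\chi_{x,r_0}\,d(\nu-1)$ is below $-\frac12r_0^{d/2}$ with probability at least $1/4$. It is also above $\frac12r_0^{d/2}$ with probability at least $1/4$. Consequently, for each $k$,

$$
\rho_k(B_{2r_0}(x))\ge\xi^{d/2} \tag{14}
$$

on an event of probability at least $1/4$ that depends only on the depots in $B_{2r_0}(x)$. Translation invariance gives the lower bound in (6).

If $r_0>L/4$, use instead $\rho_1(\mathbb T_L)-\rho_2(\mathbb T_L)=L^d-M$. This gives $\mathbb E\rho_k(\mathbb T_L)\ge L^{d/2}/C$, which suffices because $\xi$ is now comparable to $L$.

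For $1\le r\le\xi$, translation invariance and (13) give

$$
r^d\xi^{-d/2}\lesssim\mathbb E\big[\rho_k(B_r)\mathbf 1_\Omega\big]\lesssim r^{d/2}\,\mathbb P(\rho_k(B_r)>0).
$$

This proves the lower bounds in (7).

**Step 3: the upper bound in (7).** We show that a small change of intensity turns any contact into a residual mass of at least $r^{d/2}$.

Take $k=1$ and put $t=\lambda^{30}r$. We may assume $t\le\xi/\lambda^7$, since otherwise the bound is trivial. Delete each depot in $B_t$ independently with probability $\tau=t^{-d/2}/\lambda$. Let $\sigma$ be the deleted configuration. In this step, primes refer to $\nu'=\nu-\sigma$.

The density $Z$ of the law of $\nu'$ with respect to that of $\nu$ satisfies

$$
\mathbb EZ^\lambda=\exp\big(|B_t|\,[(1-\tau)^\lambda-1+\lambda\tau]\big)\le C .
$$

By Hölder's inequality, for every event $E$,

$$
\mathbb P(\nu'\in E)\le C\,\mathbb P(\nu\in E)^{1-1/\lambda}. \tag{15}
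$$

The number of deleted depots is Poisson with mean at least $\pi t^{d/2}/\lambda$. Outside an event of probability $CL^{-20}$, therefore, both configurations belong to $\Omega$ and $\sigma(B_t)\ge t^{d/2}/\lambda$. Assume this, and assume that $S_1$ meets $B_r$.

Let $f$ be the radial solution of $-\Delta f=\theta_r-\theta_{4t}$ that vanishes outside $B_{4t}$. Integration in the radial variable gives

$$
0\le f\le Cr^{2-d}\log(2t/r),\qquad f\ge t^{2-d}/C\ \text{ on }B_t,\qquad |\nabla^2f(x)|\le C(r+|x|)^{-d}. \tag{16}
$$

By Lemma A.1, $h=v-v'$ satisfies $0\le h\le v$. Subtract the two equations (9), test with $f$, and drop nonnegative terms. This gives

$$
\int f\,d\rho_1'\ge\int f\,d\sigma-\int f\,d\rho_2-\int\theta_rh-\Big|\int\nabla^2f:d(Q-Q')\Big|. \tag{17}
$$

The first term on the right is at least $t^H/(C\lambda)\ge\lambda^{14}r^H/C$. The second vanishes by the separation in (12). The third is at most $\omega_v(2r)\le2\lambda^3r^H$. The fourth is at most $C\lambda^{10}$, by (9), (16) and a dyadic sum. The upper bound on $f$ now yields

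$$
\rho_1'(B_{4t})\ge r^{d/2}.
$$

For the original process, Markov's inequality and (6) give

$$
\mathbb P\big(\rho_1(B_{4t})\ge r^{d/2}\big)\lesssim t^d\xi^{-d/2}r^{-d/2}\lesssim(r/\xi)^{d/2}.
$$

Since $r/\xi\ge1/L$, the exponent in (15) costs only a constant factor. Hence $\mathbb P(S_1\cap B_r\ne\emptyset)\lesssim(r/\xi)^{d/2}$.

For $k=2$, add an independent Poisson process $\sigma$ of intensity $\tau$ on $B_t$. Then (15) holds with $-\tau$ in place of $\tau$ in the density calculation. The function $h=v'-v$ satisfies $0\le h\le a-v$, and (17) holds with the indices $1$ and $2$ exchanged. The remaining estimates are unchanged. ∎

### A.4 Proof of Theorem 3.3

*Proof of (i).* We use an exponentially weighted energy estimate of Agmon type. The unserved set supplies the coercivity.

We may assume $D\ge\lambda^2\xi$, since otherwise the claim is trivial. Partition the torus into congruent cubes $P$ of side $\ell\in[\lambda\xi,2\lambda\xi]$. Each cube contains at least $\lambda^2/C$ disjoint balls of radius $2r_0$, and the events giving (14) in these balls are independent. With probability at least $1-L^{-10}$, both $\nu$ and $\nu'$ therefore belong to $\Omega$, and

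$$
\rho_1(P)\ge\xi^{d/2},\qquad \rho_1'(P)\ge\xi^{d/2}\qquad\text{for every }P. \tag{18}
$$

The rest of the proof is deterministic. Define

$$
h=v'-v,\qquad g=h^+,\qquad \bar g=\theta*g,\qquad N(x)=\int_{B_1(x)}|\nabla g|,\qquad \psi(x)=e^{-\kappa|x|},
$$

where $0<\kappa\le1/\ell$ will be chosen later. Implicit constants do not depend on $\kappa$.

**Step 1: an energy inequality.** We claim that

$$
\int\psi N^2\lesssim\kappa^2\int\psi\bar g^2+L^Ce^{-\kappa D}. \tag{19}
$$

Depots in $B_D$ are common to both configurations. For these, put $h_i=p_i-p_i'$, $g_i=h_i^+$ and $\psi_i=\psi(y_i)$. Let the index $0$ stand for no service, with $C_0=S_1$, $C_0'=S_1'$ and $h_0=g_0=\psi_0=0$. If $g_i>0$, then $p_i>0$, so $|C_i|=1\ge|C_i'|$. Hence

$$
\sum_{y_i\in B_D}\psi_ig_i\big(|C_i'|-|C_i|\big)\le0. \tag{20}
$$

Let $U=B_{D-\lambda^2}$. By (12), customers in $U$ use only depots in $B_D$. Customers outside $U$ contribute at most $L^Ce^{-\kappa D}$ to (20) in absolute value.

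On $U\cap C_i\cap C_j'$, the definition of the surplus gives $h_i\le h\le h_j$. At points of this set where $h\le0$, we have $g_i=0$, so their contribution to (20) is nonnegative. Writing $U_{ij}=U\cap C_i\cap C_j'\cap\{h>0\}$, we obtain

$$
\sum_{i,j}|U_{ij}|\,(\psi_jg_j-\psi_ig_i)\le L^Ce^{-\kappa D}. \tag{21}
$$

Only indices $j\ne0$ occur here, and $g_i\le h\le g_j$ on $U_{ij}$.

Let $n_{ij}=\int_{U_{ij}}|\nabla h|$. Then $n_{ii}=0$, and $n_{ij}\le2\lambda^2|U_{ij}|$. For $i\ne j$, the level sets of $h$ in $U_{ij}$ are pieces of hyperplanes or spheres within distance $\lambda^2$ of $y_j$. For nonempty $U_{ij}$, the coarea formula thus gives $n_{ij}\lesssim g_j-g_i$. Multiplying the two bounds,

$$
n_{ij}^2\lesssim|U_{ij}|\,(g_j-g_i).
$$

For $i\ne0$ we have $n_{ij}=|U_{ij}|\,|y_i-y_j|$. If $U_{ij}$ is nonempty, we also have $|\psi_i-\psi_j|\le C\kappa\psi_j|y_i-y_j|$. Substituting in (21) gives

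$$
\sum_{i,j}\psi_jn_{ij}^2\lesssim\kappa\sum_{i,j}\psi_jg_in_{ij}+L^Ce^{-\kappa D}.
$$

On $\Omega$, every ball of radius $C\lambda^2$ contains $\lesssim1$ depots. Young's inequality therefore yields

$$
\sum_{i,j}\psi_jn_{ij}^2\lesssim\kappa^2\sum_i\psi_ig_i^2+L^Ce^{-\kappa D}.
$$

If $g_i>0$, then $|C_i|=1$ and $g\ge g_i$ on $C_i$. Thus $g_i\le\int_{B_{\lambda^2+2}(y_i)}\bar g$, and so $\sum_i\psi_ig_i^2\lesssim\int\psi\bar g^2$.

If $B_1(x)\subset U$, then $N(x)$ is bounded by a sum of $\lesssim1$ terms $n_{ij}$, each with $|y_j-x|\le\lambda^2+1$. For all other $x$, we have $N(x)\lesssim1$ and $\psi(x)\le Ce^{-\kappa D}$. Combining these estimates proves (19).

**Step 2: a Poincaré inequality.** We claim that, for every cube $P$,

$$
\int_P\bar g^2\lesssim\xi^2\int_PN^2. \tag{22}
$$

Put $\varrho(x)=\rho_1'(B_1(x))$. By (13), (18) and the bound $\varrho\le C$,

$$
\int_P\varrho\approx\xi^{d/2},\qquad \int_{B_s(x)}\varrho\lesssim s^{d/2}\quad(0<s\le C\ell).
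$$

The function $g$ vanishes on $S_1'$. The $L^1$ Sobolev–Poincaré inequality on $B_1(x)$ therefore gives $\varrho(x)^{1-1/d}\,\bar g(x)\le CN(x)$.

Let $\langle\bar g\rangle_\varrho$ be the average of $\bar g$ on $P$ with weight $\varrho$, and let $\langle\bar g\rangle$ be its ordinary average. Hölder's inequality gives $\int_P\varrho^{2/d}\lesssim\xi^{d-1}$. Since $d\le3$,

$$
\langle\bar g\rangle_\varrho\lesssim\xi^{-d/2}\int_P\varrho^{1/d}N\lesssim\xi^{-1/2}\|N\|_{L^2(P)}\le\xi^{1-d/2}\|N\|_{L^2(P)}.
$$

We have $|\nabla\bar g|\le CN$. The usual potential estimate on a cube then gives

$$
|\bar g(x)-\langle\bar g\rangle|\le C\int_PN(y)\,|x-y|^{1-d}\,dy .
$$

Put $I(y)=\int_P\varrho(x)|x-y|^{1-d}dx$ and $M_s(y)=\int_{P\cap B_s(y)}\varrho$. Then

$$
\|M_s\|_2^2\le\|M_s\|_\infty\|M_s\|_1\lesssim s^{3d/2}\xi^{d/2}.
$$

Summing over dyadic $s\le C\ell$,

$$
\|I\|_{L^2(P)}\le C\sum_ss^{1-d}\|M_s\|_2\lesssim\sum_ss^{1-d/4}\xi^{d/4}\lesssim\xi .
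$$

Averaging the potential estimate with weight $\varrho$ now gives

$$
|\langle\bar g\rangle_\varrho-\langle\bar g\rangle|\lesssim\xi^{1-d/2}\|N\|_{L^2(P)}.
$$

So $\langle\bar g\rangle$ obeys the same bound, and the ordinary Poincaré inequality on $P$ proves (22).

**Step 3: conclusion.** The weight $\psi$ varies by a bounded factor on each cube. Choose $\kappa=\lambda^{-C}/\xi$ with $C$ large enough. By (22), the first term on the right of (19) can then be absorbed, and

$$
\int\psi\,(N^2+\bar g^2)\le L^Ce^{-\kappa D}.
$$

Repeat the argument with $\nu$ and $\nu'$ exchanged. By Cauchy–Schwarz,

$$
\int_{B_{D/2+1}}(|h|+|\nabla h|)\le L^Ce^{-\kappa D/4}.
$$

Since $h$ is $2\lambda^2$-Lipschitz, this also gives $\sup_{B_{D/2}}|h|\le L^Ce^{-\kappa D/(4d+4)}$. ∎

*Proof of (ii).* Put $s=\xi/\lambda^8$. On $\Omega$ we have $\omega_v(s)\le a/3$. By (7), both $\mathbb P(v(0)\le a/3)$ and $\mathbb P(v(0)\ge2a/3)$ are $\gtrsim1$. If $\tilde\nu$ is an independent copy of $\nu$, it follows that $\mathbb E|v(0)-\tilde v(x)|\gtrsim a$ for every $x$.

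Choose $x$ with $|x|=3D$. Construct $\nu'$ from $\nu$ on $B_D$, from $\tilde\nu$ on $B_D(x)$, and from a third independent copy elsewhere. The pair $(\nu,\nu')$ has the required law, and so does $(\tilde\nu,\nu')$ after translation. By the triangle inequality,

$$
\mathbb E|v(0)-\tilde v(x)|\le2\,\mathbb E|v(0)-v'(0)|+\lambda^3(3D)^H+aL^{-20}.
$$

For $D\le\xi/\lambda^C$ with $C$ large enough, the last two terms sum to less than half of the left side. ∎

### A.5 Proof of Theorem 3.4

**Step 1: functions and measures.** Lemma A.3 and (5) hold for every $a>0$. Along any sequence $L\to\infty$, the Skorokhod representation theorem lets us assume that, almost surely,

$$
\Phi^L\to\Psi\ \text{uniformly},\qquad L^{d/2}m\to W(1)\ne0,\qquad (1+K^2)\lambda L^{-H}\to0 .
$$

By (4), $\omega_{v^L}\le2\omega_{\Phi^L}+o(1)$. Every subsequence of $v^L$ thus has a further subsequence converging uniformly to some $u:\mathbb T_1\to[0,\alpha]$, with

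$$
\omega_u\le2\,\omega_\Psi. \tag{23}
$$

Convolve (9) with $\theta$ and rescale. Against a fixed smooth test function, the term containing $Q$ is $O(K^2L^{-H})$. Hence, in distributions,

$$
\theta_{1/L}*(\rho_1^L-\rho_2^L)\to-\Delta u-W .
$$

By uniform convergence, $S_k^L$ eventually lies in every neighbourhood of $\Sigma_k$. Test with a smooth function equal to $1$ near $\Sigma_1$ and to $-1$ near $\Sigma_2$. This shows that the masses of $\rho_1^L$ and $\rho_2^L$ are bounded. Their subsequential limits, together with $u$, solve (2). Lemma A.4 gives uniqueness, and hence convergence of the whole sequence.

**Step 2: sets.** Suppose that $\Sigma_1\ne\operatorname{supp}\eta_1$. Then there is a small ball $B$ with rational centre and radius such that

$$
\min_{\overline B}u=0,\qquad \max_{\overline{2B}}u<\alpha,\qquad \eta_1(2B)=0. \tag{24}
$$

Fix $B$ and a smooth $\zeta\ge0$ that is supported in $2B$ and positive on $\overline B$. If (24) holds for $W$, then for small $t>0$ the triple $(u+t\zeta,\eta_1,\eta_2)$ is the solution for $W-t\Delta\zeta$. For this solution, (24) fails.

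On each line $\{W-t\Delta\zeta:t\in\mathbb R\}$, the parameters satisfying (24) are therefore isolated from the right, and so form a countable set. The component of white noise along $\Delta\zeta$ is Gaussian and independent of the remainder. Thus (24) has probability zero. The symmetry $(W,u)\mapsto(-W,\alpha-u)$ gives the same conclusion for $\Sigma_2$.

We have proved that $\Sigma_k=\operatorname{supp}\eta_k$ almost surely. Since $\rho_k^L\to\eta_k$, every neighbourhood of a point of $\Sigma_k$ eventually meets $S_k^L$. With Step 1, this gives Hausdorff convergence. The assertions about nonemptiness follow from $\eta_2(\mathbb T_1)-\eta_1(\mathbb T_1)=W(1)$.

**Step 3: the lower bound on dimension.** Fix $0<\beta<H$ and put $\Lambda=\|\Psi\|_{C^\beta}+|W(1)|$. By (23), the two contact sets are at distance at least $(\alpha/2\Lambda)^{1/\beta}$. Let $r\le1/4$ be less than a quarter of this bound. Testing

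$$
-\Delta(u-\Psi)=W(1)+\eta_1-\eta_2
$$

with $\chi_{x,r}$ gives

$$
\eta_k(B_r(x))\le C\Lambda\,r^{d-2+\beta}.
$$

If $\eta_k\ne0$, the mass distribution principle gives $\dim_{\mathrm H}\Sigma_k\ge d-2+\beta$. Letting $\beta\uparrow H$ gives $\dim_{\mathrm H}\Sigma_k\ge d/2$.

Covering the torus by such balls bounds $\eta_k(\mathbb T_1)$ by a polynomial in $\Lambda$. In particular $\mathbb E\eta_k(\mathbb T_1)<\infty$.

**Step 4: the upper bound on dimension.** By symmetry it suffices to treat $k=1$. Fix $0<\gamma<\beta/H$, $q>1$ and $\Lambda_0<\infty$. Constants may now depend on these parameters and on $\alpha$. For small $r$, put

$$
t=r^\gamma,\qquad \sigma=t^{-d/2}\mathbf 1_{B_t},\qquad W'=W-\sigma .
$$

Since $\|\sigma\|_2\le C$, the Cameron–Martin formula and Hölder's inequality give

$$
\mathbb P(W'\in E)\le C\,\mathbb P(W\in E)^{1-1/q}.
$$

In particular, a solution $u'$ for $W'$ exists almost surely. By Lemma A.4, $0\le u-u'\le u$.

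Suppose that $\Lambda\le\Lambda_0$ and that $\Sigma_1$ meets $B_r$. For small $r$, the separation of the contact sets gives $\eta_2(B_{4t})=0$. Subtract the two equations (2) and test with the function $f$ from (16). As in (17), but with no term in $Q$,

$$
\int f\,d\eta_1'\ge t^H/C-2\Lambda_0(2r)^\beta .
$$

Since $\gamma H<\beta<H$, the upper bound on $f$ implies $\eta_1'(B_{4t})\ge r^{d/2}$ for small $r$. Translation invariance gives $\mathbb E\eta_1(B_{4t})\le Ct^d$. By Markov's inequality and the change of measure,

$$
\mathbb P\big(\Lambda\le\Lambda_0,\ \Sigma_1\cap B_r\ne\emptyset\big)\le C\,r^{(\gamma d-d/2)(1-1/q)}.
$$

Given $\varepsilon>0$, choose $\beta,\gamma,q$ so that this exponent exceeds $d/2-\varepsilon$. Cover the torus by $Cr^{-d}$ balls of radius $r$. On $\{\Lambda\le\Lambda_0\}$, the expected number that meet $\Sigma_1$ is at most $Cr^{-d/2-\varepsilon}$. Markov's inequality and the Borel–Cantelli lemma along $r=2^{-j}$ show that, almost surely on this event, the upper box dimension of $\Sigma_1$ is at most $d/2+2\varepsilon$. Letting $\Lambda_0\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎
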